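# One Inequality for the Rate and the Condition of Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a convolution equation on the line is regularized with a smoothing norm of order $p$, that the transform of its kernel has modulus $D|\omega|^{-r}$, and that the transform of its solution is $O((1+|\omega|)^{-m-1})$. A theorem of Cullum gives the rate of convergence, the condition and the overall error. We derive all three from one pointwise inequality, used with two values of an exponent. The proof needs only Plancherel's theorem and the integral of a power, and it includes the lower order terms of the norm. For $p\ge1$ the same inequality gives Cullum's estimates for exponentially decaying transforms, and for polynomially decaying transforms whose zeros have order less than $1/4$ and grow in number at most linearly. Two exponents in these further estimates require correction.

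**1. Introduction.** Let $K$ be a real convolution kernel, and let $f_0$ be the solution of

$$(1)\qquad \int_{-\infty}^{\infty}K(t-s)f(s)\,ds=g_0(t),\qquad -\infty<t<\infty .$$

When $K$ is the unit step, solving (1) means differentiating $g_0$. If only $g=g_0+\epsilon$ is known, the method of Tikhonov [1] approximates $f_0$ by the solution $f(\alpha,\epsilon)$ of

$$(2)\qquad P(\alpha):\ \text{Minimize }\ \|Kf-g\|^2+\alpha\Omega_p(f),\qquad \Omega_p(f)=\sum_{j=0}^p c_j\|f^{(j)}\|^2 .$$

Here $0<\alpha\le1$, $c_j\ge0$ and $c_p>0$. Norms are those of $L_2(-\infty,\infty)$, the functions $f_0,g_0,\epsilon$ belong to that space, and $K$ acts by multiplying Fourier transforms by $\hat K$.

Cullum [2] determined how the order $p$, the decay of $\hat K$ and the smoothness of $f_0$ govern the discrepancy $h_\alpha=f(\alpha,0)-f_0$ and the condition of $P(\alpha)$. The central result is Theorem 6 of [2], for $|\hat K|=D|\omega|^{-r}$. Theorems 9–11 there extend it to other kernels. Our purpose is to give a simpler proof, in which the rate and the condition are two cases of one inequality, (10) below.

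Section 2 fixes the notation and reviews the earlier arguments. Section 3 proves Theorem 6 of [2] in full. Section 4 proves Theorems 9–11, with two exponents in Theorem 9 corrected. No result of [2] is used.

**2. Cullum [2].** We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $\alpha$, $\omega$ and $\epsilon$, and $A\asymp B$ if also $B\lesssim A$. Null sets of frequencies are ignored. Put

$$u=\max(1,|\omega|),\qquad b=\sum_{j=0}^pc_j\omega^{2j},\qquad \phi=|\hat K|^2+\alpha b,$$

so that $c_p\omega^{2p}\le b\lesssim u^{2p}$. For every kernel considered below, $|\hat K|$ is bounded away from zero near $\omega=0$. Hence $\inf\phi>0$ for each $\alpha$.

*Definition 1.* The dynamic condition of $P(\alpha)$ is $\kappa(\alpha)=1/\inf_\omega\phi$.

This is the quantity estimated in [2], where the upper end of the spectrum is regarded as fixed by the sampling.

By Plancherel's theorem and completion of the square, the functional in (2) equals $(2\pi)^{-1}\int\phi\,|\hat f-\overline{\hat K}\hat g/\phi|^2$ plus a term independent of $f$. Therefore

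$$(3)\qquad \hat f(\alpha,\epsilon)-\hat f_0=\hat h_\alpha+\frac{\overline{\hat K}}{\phi}\,\hat\epsilon,\qquad \hat h_\alpha=-\frac{\alpha b}{\phi}\,\hat f_0 .$$

Since $|\hat K|\le\phi^{1/2}$, it follows that

$$(4)\qquad \|f(\alpha,\epsilon)-f_0\|\le\|h_\alpha\|+\kappa(\alpha)^{1/2}\|\epsilon\| .$$

We assume throughout that, for some real $m\ge0$,

$$(5)\qquad |\hat f_0|\lesssim u^{-m-1}.$$

This holds when $f_0\in L_1$ and $\omega^{m+1}\hat f_0$ is bounded, as in [2, Theorem 6]. For minorant estimates of the rate we also assume, again as in [2], that

$$(6)\qquad |\hat f_0|\gtrsim|\omega|^{-m-1}\quad\text{for large }|\omega| .$$

The proof in [2] follows Aref'eva [3]. It retains only the highest derivative in $\Omega_p$, cuts the error integral at a free point, estimates the pieces for a range of orders of smoothness, and optimizes the point and the order. The condition is found separately, by differentiating $\phi$.

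Three other routes to the rate are available.

(a) The usual one rests on the inequality $\alpha\lambda^\theta/(\lambda+\alpha)\le\alpha^\theta$ for $0\le\theta\le1$; see Natterer [4] and Engl, Hanke and Neubauer [5]. To reach the sharp exponent in Theorem 1 it needs $|\omega|^{m+1/2}\hat f_0\in L_2$, which (6) excludes. Related estimates under Sobolev hypotheses are given by Kent and Ruppert [6] and Tyni [7].

(b) The characterization of rates by spectral tails, due to Neubauer [8], does reach that exponent. Its proof in Albani et al. [9, Proposition 2.3] uses a Stieltjes integration by parts and then cuts the resulting integral.

(c) The familiar substitution $\omega=\alpha^{-1/(2p+2r)}x$ gives the rate quickly when both terms of $\phi$ are pure powers. The rescaled integral must be examined at both ends, and the lower order terms and the condition need separate arguments.

We take the frequency scale from (c). Our inequality refines the one in (a), which would put $M^{-\tau}$ on the right of (10) in place of $(M+u)^{-\tau}$. For pure powers it is equivalent to a standard bound on the Tikhonov filter; see [7, Definition 2.1 and Section 4]. The simplification comes from keeping the term $u$. The majorant can then be integrated as it stands, and it also contains the condition.

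**3. Differentiation.** Put $n=2p+2r$ and $\mu=\min(m+1,n)$. The exponent of the rate is

$$(7)\qquad q=\frac{2\mu-1}{2n}=\begin{cases}(2m+1)/(4p+4r),& m\le 2p+2r-1,\\ (4p+4r-1)/(4p+4r),&\text{otherwise.}\end{cases}$$

**THEOREM 1** (CULLUM [2, THEOREM 6]). *Let $|\hat K|=D|\omega|^{-r}$ with $D,r>0$, let $p\ge0$, and assume* (5). *Then for $0<\alpha\le1$,*

$$(8)\qquad \|h_\alpha\|\lesssim\alpha^q,\qquad \kappa(\alpha)\asymp\alpha^{-r/(p+r)},\qquad \|f(\alpha,\epsilon)-f_0\|\lesssim\alpha^q+\|\epsilon\|\,\alpha^{-r/(2p+2r)} .$$

*If* (6) *also holds, then $\|h_\alpha\|\gtrsim\alpha^{(2m+1)/(4p+4r)}$ for small $\alpha$. In that case $q$ is the exact order whenever $m\le2p+2r-1$.*

*Proof of Theorem 1. Part a: The Inequality.* Let $M=\alpha^{-1/n}\ge1$. For $0\le\tau\le n$,

$$(9)\qquad \phi\gtrsim u^{-2r}+\alpha u^{2p}=\alpha u^{2p}\bigl(1+(M/u)^n\bigr)\ge2^{-n}\alpha u^{2p}(1+M/u)^{\tau}.$$

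The first step holds term by term if $|\omega|\ge1$. If $|\omega|<1$, it holds because $\phi\ge D^2$ and $1+\alpha\le2$. Rearranging (9), we have

$$(10)\qquad \boxed{\ \frac{\alpha\,u^{2p-\tau}}{\phi}\lesssim(M+u)^{-\tau}.\ }$$

In the other direction, $|\omega|\ge M$ implies $|\hat K|^2\lesssim M^{-2r}=\alpha M^{2p}\lesssim\alpha b$, so that

$$(11)\qquad \phi\lesssim\alpha b\quad\text{for }|\omega|\ge M .$$

*Part b: Rate of Convergence.* Take $\tau=\mu$. By (3), (5) and (10), $|\hat h_\alpha|\lesssim(M+u)^{-\mu}$. For $\mu>1/2$ this gives

$$(12)\qquad \|h_\alpha\|^2\lesssim\int_0^\infty(M+\omega)^{-2\mu}\,d\omega=\frac{M^{1-2\mu}}{2\mu-1}=\frac{\alpha^{2q}}{2\mu-1}.$$

For $\mu\le1/2$ we have $q\le0$, and $\|h_\alpha\|\le\|f_0\|$ suffices. By (3) and (11), $|\hat h_\alpha|\gtrsim|\hat f_0|$ for $|\omega|\ge M$. Under (6), therefore, $\|h_\alpha\|^2\gtrsim M^{-2m-1}=\alpha^{(2m+1)/n}$ once $M$ is large.

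*Part c: Condition and Overall Error.* Take $\tau=2p$. Then (10) gives $\phi\gtrsim\alpha M^{2p}$ everywhere, and (11) gives $\phi\lesssim\alpha M^{2p}$ on $[M,2M]$. Thus

$$(13)\qquad \kappa(\alpha)\asymp\alpha^{-1}M^{-2p}=\alpha^{-r/(p+r)} .$$

The last estimate in (8) now follows from (4). Q.E.D.

*Comments.* The second line of (7) is only a majorant, here as in [2]. If $m>n-1/2$, then $u^n\hat f_0\in L_2$, and (10) with $\tau=n$ gives $|\hat h_\alpha|\lesssim\alpha u^n|\hat f_0|$. The rate then improves to $\|h_\alpha\|\lesssim\alpha$.

**4. General Convolution Equations.** Parts b and c used the kernel only through (10) and (11). To treat other kernels we need only recheck these two estimates.

We first allow $\hat K$ to vanish. Let $0<\omega_1<\omega_2<\cdots$ be an empty, finite or infinite sequence with $\omega_i\ge ci$ for some $c>0$. Let $d(\omega)$ be the smaller of $1$ and the distance from $|\omega|$ to this sequence. We assume

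$$(14)\qquad |\hat K|\gtrsim d^{\,s}u^{-r},\qquad r\ge0,\quad 0\le s<1/4 .$$

A product hypothesis of similar form is used by Hall and Meister [10].

The type 1 kernels of [2, Theorems 9 and 10] satisfy (14). For such a kernel, $|\hat K|\gtrsim\bigl||\omega|-\omega_i\bigr|^s$, uniformly in $i$, in a neighborhood of each zero, and $|\hat K|\gtrsim|\omega|^{-r}$ outside these neighborhoods. Both bounds dominate $d^su^{-r}$. The number of zeros in $(0,x)$ is at most $Cx^\nu$ with $\nu\le4s<1$. Hence $i\le C(2\omega_i)^\nu\lesssim\omega_i$, because $\omega_i\ge\omega_1>0$.

**THEOREM 2.** *Let $p\ge1$, and assume* (5) *and* (14). *Then $\|h_\alpha\|\lesssim\alpha^q$. Suppose in addition that $|\hat K|\lesssim|\omega|^{-r}$ for large $|\omega|$. Then the following hold for small $\alpha$.*

(a) *Under* (6), $\|h_\alpha\|\gtrsim\alpha^{(2m+1)/(4p+4r)}$.

(b) *If the sequence $\omega_i$ is empty, all three estimates in* (8) *hold.*

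*Proof of Theorem 2.* Again let $M=\alpha^{-1/n}$. Since $d\le1$,

$$\phi\gtrsim d^{2s}(u^{-2r}+\alpha b)\gtrsim d^{2s}(u^{-2r}+\alpha u^{2p}).$$

So (10) holds with an extra factor $d^{-2s}$ on the right, and $|\hat h_\alpha|^2\lesssim d^{-4s}(M+u)^{-2\mu}$. Here $\mu\ge1$.

Let $\chi(x)=|x|^{-4s}$ for $|x|<1$, and $\chi(x)=0$ otherwise. This function is integrable, and $d^{-4s}\le1+\sum_i\chi(|\omega|-\omega_i)$. Where the $i$th term is nonzero, $2u\ge|\omega|+1>\omega_i\ge ci$. Therefore

$$\|h_\alpha\|^2\lesssim\int_0^\infty(M+\omega)^{-2\mu}\,d\omega+\sum_{i\ge1}(M+ci/2)^{-2\mu}\lesssim M^{1-2\mu}=\alpha^{2q},$$

since the sum is at most $2/c$ times the integral.

The upper bound on $|\hat K|$ gives (11) for small $\alpha$, and (a) follows as in Part b. If the sequence is empty, then $d=1$, so (10) holds unchanged and Part c gives (b). Q.E.D.

*Comments.* Theorem 2 contains Theorems 9(a) and 10 of [2], with the restriction $\nu\le4s$ relaxed to $\nu\le1$. It also contains the type 1 case of Theorem 11, where monotonicity of $|\hat K|$ ensures $|\hat K|\gtrsim u^{-r}$.

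Formula (58) of [2] has the denominator $2p+r$, where its derivation gives $2p+2r$. We have proved the latter version. The former cannot hold for $r>1/2$ and $f_0\neq0$: its exponent for $\|h_\alpha\|^2$ then exceeds $2$, whereas (3) gives $\|h_\alpha\|\ge\alpha\|h_1\|$.

**THEOREM 3.** *Let $p\ge1$, assume* (5), *and let $|\hat K|\gtrsim e^{-a|\omega|}$ for some $a>0$. Put $L=\ln(1/\alpha)$. Then for small $\alpha$,*

$$(15)\qquad \|h_\alpha\|^2\lesssim L^{-2m-1}.$$

*If $|\hat K|\asymp e^{-a|\omega|}$, then $\kappa(\alpha)\asymp\alpha^{-1}L^{-2p}$, and under* (6) *the order in* (15) *is exact.*

*Proof of Theorem 3.* For $L\ge2a$, define $M\ge1$ by $e^{-2aM}=\alpha M^{2p}$. Then $L=2aM+2p\ln M$, so $M\asymp L$. As in (9),

$$\phi\gtrsim e^{-2au}+\alpha u^{2p}=\alpha u^{2p}\bigl[1+(M/u)^{2p}e^{2a(M-u)}\bigr].$$

Fix any $\tau\ge0$. If $u\ge M$, then $(1+M/u)^\tau\le2^\tau$. If $1\le u<M$, then

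$$(1+M/u)^\tau\le(2+M-u)^\tau\lesssim e^{2a(M-u)}.$$

In both cases the bracket is $\gtrsim(1+M/u)^\tau$, so (10) holds for every fixed $\tau\ge0$. Part b with $\mu=m+1$ gives $\|h_\alpha\|^2\lesssim M^{-2m-1}$, which is (15).

If $|\hat K|\asymp e^{-a|\omega|}$, then $|\hat K|^2\lesssim e^{-2aM}=\alpha M^{2p}\lesssim\alpha b$ for $|\omega|\ge M$. Thus (11) holds as well. Parts b and c give $\|h_\alpha\|^2\gtrsim M^{-2m-1}$ under (6), and $\kappa(\alpha)\asymp\alpha^{-1}M^{-2p}$. Q.E.D.

*Comments.* Theorem 3 covers the type 2 cases of Theorems 9 and 11 of [2], except that formula (59) there has the exponent $-2(m+1)$ in place of $-2m-1$. That stronger estimate is false. Take $\hat K=e^{-a|\omega|}$, and let $f_0=t^{m+1/4}e^{-t}$ for $t>0$ and $f_0=0$ otherwise. This function has $m$ continuous integrable derivatives, and $|\hat f_0|\asymp u^{-m-5/4}$, so it meets the hypotheses of [2, Theorem 9]. Theorem 3, applied with $m+1/4$ in place of $m$, gives $\|h_\alpha\|^2\asymp L^{-2m-3/2}$.

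In all three theorems the boundedness of $\hat f_0$ near $\omega=0$, which is part of (5), can be dropped. On an interval about $0$ where $|\hat K|$ is bounded below, (3) gives $|\hat h_\alpha|\lesssim\alpha|\hat f_0|$. This interval contributes only $O(\alpha)$ to $\|h_\alpha\|$.

**5. Summary.** For the kernels considered, let $M$ be the frequency at which the two terms of $\phi$ have the same order. Inequality (10), with $\tau$ matched to the smoothness of the solution, gives the rate of convergence. With $\tau=2p$ it gives the condition when the kernel has no zeros, and the condition controls the effect of the noise. The minorants come from the frequencies beyond $M$. No error integral is cut, no expression is differentiated or optimized, and no spectral or interpolation theory is needed.

**References**

1. A. N. TIKHONOV, "Solution of incorrectly formulated problems and the regularization method," *Soviet Math. Dokl.*, v. 4, 1963, pp. 1035–1038.
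2. JANE CULLUM, "The effective choice of the smoothing norm in regularization," *Math. Comp.*, v. 33, 1979, pp. 149–170.
3. M. V. AREF'EVA, "Asymptotic estimates for the accuracy of optimal solutions of equations of the convolution type," *U.S.S.R. Computational Math. and Math. Phys.*, v. 14 (4), 1974, pp. 19–33.
4. F. NATTERER, "Error bounds for Tikhonov regularization in Hilbert scales," *Applicable Anal.*, v. 18, 1984, pp. 29–37.
5. H. W. ENGL, M. HANKE & A. NEUBAUER, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.
6. D. KENT & D. RUPPERT, *Smoothness-Penalized Deconvolution (SPeD) of a Density Estimate*, arXiv:2205.09800, 2022.
7. T. TYNI, *Optimal Stability of Regularized Spectral Differentiation in Sobolev Spaces*, arXiv:2608.27040, 2026.
8. A. NEUBAUER, "On converse and saturation results for Tikhonov regularization of linear ill-posed problems," *SIAM J. Numer. Anal.*, v. 34, 1997, pp. 517–527.
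9. V. ALBANI, P. ELBAU, M. V. DE HOOP & O. SCHERZER, *Optimal Convergence Rates Results for Linear Inverse Problems in Hilbert Spaces*, arXiv:1511.02950, 2015.
10. P. HALL & A. MEISTER, "A ridge-parameter approach to deconvolution," *Ann. Statist.*, v. 35, 2007, pp. 1535–1558.
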